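# GENERALIZED SPLITTING WITHOUT MIXING ASSUMPTIONS FOR LIPSCHITZ FUNCTIONS OF A GAUSSIAN VECTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study generalized splitting for a rare event $\{S(\mathbf Y)>\gamma^*\}$ of probability $p$, where $\mathbf Y$ is a standard Gaussian vector of any dimension and $S$ is a black-box function with a known Lipschitz bound. Nothing is assumed about convexity, the number of modes, or the mixing of the Markov chains. We use about $\log_2(1/p)$ levels, spaced according to the Gaussian isoperimetric inequality, and polylogarithmically many Crank–Nicolson steps per level. The number of returned states then has relative second moment $\mathcal O(\log(1/p))$, the same order as in ideal splitting with independent samples. The geometry of the event enters only the bound on the work, through a ratio $D$ determined by the distribution of $S(\mathbf Y)$. This gives an estimator of $p$ with guaranteed relative error, and a sampler for the conditional distribution with guaranteed total variation error. At fixed accuracy, each uses $D\cdot\mathrm{polylog}(1/p)$ evaluations of $S$ in expectation, and neither needs to know $p$ or $D$. If $S$ also increases along some direction at a rate of at least $1/K$ times its Lipschitz bound, the cost is at most $p^{-(K-1)/(K+1)}$ up to logarithmic factors. In sufficiently high dimension, no algorithm has a smaller exponent on this class, even with access to derivatives. Our constants and logarithmic factors are large and have not been optimized.

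## 1 INTRODUCTION

We consider the problem of estimating the probability $p$ of a rare event $\{S(\mathbf Y)>\gamma^*\}$, and of sampling $\mathbf Y$ conditionally on it, when $\mathbf Y$ is a Gaussian vector of high dimension and $S$ is available only through its values. This is the usual formulation in structural reliability. The standard general-purpose tools are subset simulation (Au and Beck 2001) and *generalized splitting* (GS) (Botev and Kroese 2012). Both move a population of states through increasing levels of $S$, using a Markov chain at each level.

L'Ecuyer, Botev, and Kroese (2018) proved that the states returned by $n$ runs of GS approximate the conditional distribution as $n\to\infty$. Their bounds hold for arbitrary invariant kernels, and they observe that in this generality the bounds are no better than those for naive rejection. They leave open which assumptions would bring GS close to the opposite extreme of independent sampling. Botev and L'Ecuyer (2020) reduced the question to the moments of the number $M$ of states returned by one run. Sample moments cannot settle it, because a part of the rare event that is never visited leaves no trace in the output; see also Arief et al. (2021).

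The available finite-sample bounds for related particle methods rest on mixing. Marion, Mathews, and Schmidler (2023) and Le Fay, Chopin, and Vihola (2026) assume a mixing time or a spectral gap at every level. Schweizer (2012), Mathews and Schmidler (2024), and Lee and Santana-Gijzen (2024) allow several modes. They require a decomposition into pieces that mix well, together with control of the weights of these pieces. Such hypotheses are rarely checkable for a black-box $S$. Moreover, the spectral gap can be nearly as small as $p$, even in the bivariate example of L'Ecuyer, Botev, and Kroese (2018); see Section 5.

The purpose of this paper is to show that for Gaussian inputs and Lipschitz $S$, no mixing hypothesis is needed. Normalize $S$ to be 1-Lipschitz, let $\bar\Phi$ be the standard normal tail function, write $p=\bar\Phi(\beta)$, and define the *isoperimetric ratio*

$$D=\sup_{r\ge0}\frac{\mathbb P[S(\mathbf Y)>\gamma^*-r]}{\bar\Phi(\beta-r)}.\tag{1}$$

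By the Gaussian isoperimetric inequality, the denominator is the smallest value that the numerator can take. With the levels and kernels of Section 2, we prove the following, with upper bounds that do not depend on the dimension.

1. For *every* 1-Lipschitz $S$, with about $\log_2(1/p)$ levels, $\mathbb E[M^2]/(\mathbb E[M])^2=\mathcal O(\log(1/p))$. The expected work is at most $D\cdot\mathrm{polylog}(1/p)$ (Theorem 1).
2. Without knowing $p$ or $D$, one can estimate $p$ and sample from the conditional distribution with prescribed finite-sample accuracy (Theorem 2). A difficult event makes the procedure run longer, but does not affect its guarantee.
3. Among 1-Lipschitz functions that increase at rate at least $1/K$ along some direction, the optimal dimension-free cost is $p^{-(K-1)/(K+1)}$ up to logarithmic factors, and GS attains it (Proposition 5 and Theorem 3).

The idea is as follows. After many steps, a reversible chain can remain confined only in a set that it leaves with difficulty. Almost all of the boundary of such a set must lie on the current level surface of $S$. When the level is raised, the set is therefore eroded from all sides, and isoperimetry forces it to lose mass at least as fast as a half-space. So no small part of a level can produce a disproportionate share of the returned states.

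The closest earlier result that we know of is due to Vence-Nogueira (2026). It shows, by different methods, that sampling a Gaussian measure reweighted by $e^f$, for an $L$-Lipschitz $f$, has dimension-free complexity $\Theta(Le^{L^2/8})$. That is a worst-case bound in $L$ alone. It is a power of $1/p$ for tilts of size $L\approx\beta$, whereas $D\le J$ for a maximum of $J$ affine functions of unit slope. Our lower bound uses the same hidden-cap device as that paper. For dynamic models, Dean and Dupuis (2009) derive asymptotic efficiency of splitting from a differential inequality on the importance function, and the Lipschitz condition plays a comparable role here.

Section 2 specifies the algorithm and Section 3 establishes its accuracy. Section 4 bounds $D$ and proves the lower bound. Section 5 treats the bivariate example, and Section 6 concludes.

## 2 GENERALIZED SPLITTING WITH ISOPERIMETRIC LEVELS

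Let $\mu$ be the standard Gaussian measure on $\mathbb R^d$. After dividing $S$ and $\gamma^*$ by a known Lipschitz bound, we assume throughout that

$$|S(\mathbf x)-S(\mathbf y)|\le\|\mathbf x-\mathbf y\|\qquad\text{for all }\mathbf x,\mathbf y\in\mathbb R^d .$$

Let $B=\{S>\gamma^*\}$, suppose that $p=\mu(B)\in(0,1/2]$, and put $\mathbb Q=\mu(\cdot\mid B)$. Work is measured by the number of evaluations of $S$.

The algorithm has two inputs, a number of levels $\tau\ge2$ and a tolerance $\delta\in(0,1)$. The splitting factor is 2. Define $b_t$ by $\bar\Phi(b_t)=2^{-t}$, and set

$$\gamma_t=\gamma^*-(b_\tau-b_t),\qquad A_t=\{S>\gamma_t\},\qquad t=1,\dots,\tau.\tag{2}$$

Thus $A_\tau=B$. Unlike the usual levels, these are not tuned to $S$. Also set

$$\lambda=\tau+\lceil\ln(1/\delta)\rceil,\qquad \alpha=\frac1{64\sqrt{\tau^3\lambda}},\qquad R=2^{30}\tau^5\lambda^2.\tag{3}$$

One *step* at level $t$ is a preconditioned Crank–Nicolson move (Cotter et al. 2013), a move already in use for rare events (Cérou et al. 2012). From $\mathbf x\in A_t$, it proposes

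$$\varrho\,\mathbf x+\sqrt{1-\varrho^2}\,\mathbf Z,\qquad \varrho=\cos^2\alpha,\quad\mathbf Z\sim\mu,$$

and accepts the proposal if it lies in $A_t$. Denote this kernel by $P_t$. It is reversible for $\mu$ restricted to $A_t$. The kernel used by GS makes a uniformly distributed number of steps:

$$\kappa_t=\frac1R\sum_{j=1}^RP_t^j .$$

With these choices, Algorithm 1 is the GS algorithm analyzed by L'Ecuyer, Botev, and Kroese (2018).

**Algorithm 1** One run of GS

```
Require: τ, δ
draw Y from μ;  𝒴_1 ← {Y} if Y ∈ A_1, and 𝒴_1 ← ∅ otherwise
for t = 1 to τ − 1 do
    𝒴_{t+1} ← ∅
    for all Y ∈ 𝒴_t do
        draw Y_1 from κ_t(Y, ·), and then Y_2 from κ_t(Y_1, ·)
        add to 𝒴_{t+1} those of Y_1, Y_2 that lie in A_{t+1}
return the multiset 𝒴_τ and its size M
```

Since the kernels are invariant, for every measurable $h\ge0$,

$$\mathbb E\Big[\sum_{\mathbf Y\in\mathscr Y_t}h(\mathbf Y)\Big]=2^{t-1}\int_{A_t}h\,d\mu .\tag{4}$$

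This is Proposition 2 of that paper, applied at level $t$. We write

$$m=\mathbb E[M]=2^{\tau-1}p,\qquad c=\max\{1,2m\}.$$

## 3 PROPERTIES OF THE METHOD

We first show that a small subset of $A_t$ that is hard to leave keeps at most about half of its mass at the next level. We then bound the expected progeny of a state, and from it the moments of $M$.

### 3.1 Gaussian Preliminaries

Let $\varphi$ be the standard normal density and let $I=\varphi\circ\bar\Phi^{-1}$. The function $I$ is concave on $[0,1]$ and vanishes at the endpoints. We use four standard facts.

**(G1)** *Isoperimetry* (Sudakov and Tsirelson 1974; Borell 1975). If $\mu(A)=\bar\Phi(b)$, the $r$-neighborhood of $A$ has measure at least $\bar\Phi(b-r)$. Combined with the coarea formula, this gives, for Lipschitz $G$ and Borel $\psi\ge0$,

$$\int\psi(G)\,\|\nabla G\|\,d\mu\ \ge\ \int\psi(u)\,I(\mu(G>u))\,du .$$

**(G2)** *Shifts.* If $\mu(A)=\bar\Phi(b)$, then $\mu(A+\mathbf x)\le\bar\Phi(b-\|\mathbf x\|)$, by the Neyman–Pearson lemma.

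**(G3)** *Tails.* The hazard rate $\varphi/\bar\Phi$ is increasing. Hence $\bar\Phi(x)/\bar\Phi(x+\Delta)$ is nondecreasing in $x$ for each $\Delta\ge0$. For $x\ge0$, the hazard rate lies between $\max\{x,\sqrt{2/\pi}\}$ and $1+x$, and $\bar\Phi(x)\le e^{-x^2/2}/2$.

**(G4)** *Small rotations* (the Maurey–Pisier argument; Pisier 1986). If $\mathbf X,\mathbf Z$ are independent with law $\mu$ and $\mathbf X'=\mathbf X\cos\alpha+\mathbf Z\sin\alpha$, then

$$\mathbb P[|S(\mathbf X')-S(\mathbf X)|>x]\le2e^{-x^2/(2\alpha^2)}.$$

To verify (G4) for smooth $S$, let $\mathbf X_u=\mathbf X\cos u+\mathbf Z\sin u$. Its derivative $\dot{\mathbf X}_u$ is standard Gaussian and independent of $\mathbf X_u$. The increment of $S$ equals $\int_0^\alpha\langle\nabla S(\mathbf X_u),\dot{\mathbf X}_u\rangle\,du$, so by Jensen's inequality its moment generating function at $\theta$ is at most $e^{\theta^2\alpha^2/2}$. Mollification extends this to Lipschitz $S$.

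Put

$$\xi=\frac1{16\tau^{3/2}},\qquad\zeta=2e^{-\xi^2/(2\alpha^2)}=2e^{-8\lambda}.$$

By (G3), the hazard rate on $[0,b_\tau]$ lies between $\sqrt{2/\pi}$ and $1+\sqrt{2(\tau-1)\ln2}\le2\sqrt\tau$. Its integral over $[b_t,b_{t+1}]$ is $\ln 2$. Consequently, for $1\le t<\tau$,

$$2\xi<b_{t+1}-b_t\le1,\qquad\bar\Phi(b_t+2\xi)\ge2^{-t}e^{-1/(4\tau)}.\tag{5}$$

Finally, let $Uh(\mathbf x)=\mathbb E[h(\mathbf x\cos\alpha+\mathbf Z\sin\alpha)]$. The operator $U$ is self-adjoint in $L^2(\mu)$, and $U^2$ is the proposal kernel of a step. The joint law $W$ of a draw from $\mu$ and its proposal is therefore symmetric, with

$$W(E\times F)=\int (U\mathbb I_E)(U\mathbb I_F)\,d\mu .$$

### 3.2 Isoperimetry Within a Level

We start with a version of Gaussian concentration for functions whose gradient may exceed 1 on a small set.

**Proposition 1** Let $\ell>0$, let $G:\mathbb R^d\to[0,\ell]$ be Lipschitz, and let $v(u)=\bar\Phi(b+u)$ for some real $b$. Then

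$$\min\{v(\ell),\mu(G=\ell)\}\le\frac{v(\ell)}{v(0)}\,\mu(G>0)+\int(\|\nabla G\|-1)_+\,d\mu .$$

*Proof.* Let $T(u)=\mu(G>u)$. We may assume $T(0)<v(0)$, since otherwise the claim is immediate. Let $\sigma$ be the infimum of the $u\in[0,\ell)$ with $T(u)>v(u)$, and let $\sigma=\ell$ if there is no such $u$. Then $\sigma>0$. If $\sigma<\ell$, continuity of $v$ gives $\mu(G\ge\sigma)\ge v(\sigma)$. In either case,

$$\min\Big\{1,\frac{\mu(G=\ell)}{v(\ell)}\Big\}\le\frac{\mu(G\ge\sigma)}{v(\sigma)}.\tag{6}$$

On $[0,\sigma)$ we have $T\le v$, so concavity gives $I(T)\ge T\,I(v)/v$. Also $(1/v)'=I(v)/v^2$. By (G1) and Fubini's theorem,

$$\begin{aligned}
\int_{\{0<G<\sigma\}}\frac{\|\nabla G\|}{v(G)}\,d\mu&\ge\int_0^\sigma\frac{I(T(u))}{v(u)}\,du\ \ge\ \int_0^\sigma T(u)\,(1/v)'(u)\,du\\
&=\int_{\{0<G<\sigma\}}\frac{d\mu}{v(G)}+\frac{\mu(G\ge\sigma)}{v(\sigma)}-\frac{T(0)}{v(0)} .
\end{aligned}$$

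Since $v(G)\ge v(\ell)$, it follows that

$$\frac{\mu(G\ge\sigma)}{v(\sigma)}\le\frac{T(0)}{v(0)}+\frac1{v(\ell)}\int(\|\nabla G\|-1)_+\,d\mu .$$

Combine this with (6) and multiply by $v(\ell)$. □

The next proposition takes the place of a mixing assumption. It holds for every subset of a level.

**Proposition 2** For $1\le t<\tau$ and every measurable $E\subseteq A_t$,

$$\min\{2^{-t-1},\mu(E\cap A_{t+1})\}\le\frac{e^{1/(4\tau)}}2\,\mu(E)+\frac{22\,W(E\times(A_t\setminus E))+6\zeta}{\alpha}.$$

*Proof.* Put $a=U\mathbb I_E$, $\bar a=U\mathbb I_{A_t\setminus E}$, and $\Gamma=W(E\times(A_t\setminus E))=\int a\bar a\,d\mu$. Let

$$q(\mathbf x)=\mathbb P[|S(\mathbf x\cos\alpha+\mathbf Z\sin\alpha)-S(\mathbf x)|>\xi].$$

By (G4), $\int q\,d\mu\le\zeta$. By the definition of $q$,

$$1\le a+\bar a+q\qquad\text{on }\{S>\gamma_t+\xi\}.\tag{7}$$

The total variation distance between $U(\mathbf x,\cdot)$ and $U(\mathbf y,\cdot)$ is at most $\|\mathbf x-\mathbf y\|\cot\alpha/\sqrt{2\pi}$. Thus $a$ is Lipschitz with constant at most $1/(2\alpha)$.

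Let $\ell=b_{t+1}-b_t-2\xi$, which lies in $(0,1]$ by (5). Define

$$G_1=\min\{\ell,(S-\gamma_t-\xi)_+\},\qquad G=\min\{G_1,\ 4\ell\,(a-1/4)_+\}.$$

Then $G_1$ is 1-Lipschitz, $G$ is $(2/\alpha)$-Lipschitz, and $G=G_1$ wherever $a\ge1/2$. We estimate the three quantities that appear in Proposition 1.

First, on $\{G>0\}$ we have $S>\gamma_t+\xi$ and $a>1/4$. There, (7) gives $1\le a+4a\bar a+q$. Integrating,

$$\mu(G>0)\le\mu(E)+4\Gamma+\zeta.\tag{8}$$

Second, on $O=\{G>0,\ a<1/2\}$ the same inequality gives $1/2\le4a\bar a+q$, so $\mu(O)\le8\Gamma+2\zeta$. At each point outside $O$, either $G=0$ or $G=G_1$. Two Lipschitz functions have the same gradient almost everywhere on the set where they agree, so $\|\nabla G\|\le1$ almost everywhere outside $O$. Hence

$$\int(\|\nabla G\|-1)_+\,d\mu\le(16\Gamma+4\zeta)/\alpha.\tag{9}$$

Third, let $a'=U\mathbb I_{E\cap A_{t+1}}$, so that $a'\le a$. Where $S<\gamma_{t+1}-\xi$, we have $a'\le q$. Where $S\ge\gamma_{t+1}-\xi$ and $a\ge1/2$, we have $G=\ell$. At the remaining points, (7) gives $\bar a+q>1/2$, so $a'\le2a(\bar a+q)\le2a\bar a+q$. Integrating $a'$,

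$$\mu(E\cap A_{t+1})\le\mu(G=\ell)+2\Gamma+\zeta.\tag{10}$$

Now apply Proposition 1 with $b=b_t+2\xi$. Then $v(\ell)=2^{-t-1}$, and (5) gives $v(\ell)/v(0)\le e^{1/(4\tau)}/2\le1$. The result follows from (8)–(10) and $\alpha\le1$. □

### 3.3 Bounding the Expected Progeny

A child chosen uniformly from $\mathbf Y_1,\mathbf Y_2$ in Algorithm 1 is generated by the reversible kernel $\bar\kappa_t=(\kappa_t+\kappa_t^2)/2$. This kernel turns an indicator into a function whose level sets are, on average, hard to leave.

**Proposition 3** Let $F\subseteq A_t$ have measure $w>0$. Let $g=\bar\kappa_t\mathbb I_F$ and $E_u=\{\mathbf x\in A_t:g(\mathbf x)>u\}$. Then

$$\int_0^1W(E_u\times(A_t\setminus E_u))\,du\ \le\ w\sqrt{\frac{\ln(1+1/w)}R}\ \le\ \frac{\alpha\,(w+\zeta)}{176\,\tau}.$$

*Proof.* We have $0\le g\le1$ and $\int_{A_t}g\,d\mu=w$. Write $g=\kappa_tg_0$, where $g_0=(\mathbb I_F+\kappa_t\mathbb I_F)/2$ is nonnegative with integral $w$. Then

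$$g-P_tg=(P_tg_0-P_t^{R+1}g_0)/R\le P_tg_0/R.$$

Let $f=\ln(1+g/w)$, so that $0\le f\le\ln(1+1/w)$. With double integrals taken over $A_t\times A_t$, the symmetry of $W$ gives

$$\frac12\iint(g(\mathbf x)-g(\mathbf y))(f(\mathbf x)-f(\mathbf y))\,dW=\int_{A_t}f\,(g-P_tg)\,d\mu\le\frac{w\ln(1+1/w)}R .$$

For positive $x,y$ we have $(x-y)^2\le(x-y)(\ln x-\ln y)(x+y)/2$. Apply this to the values of $g+w$, and note that

$$\frac12\iint\frac{g(\mathbf x)+g(\mathbf y)+2w}2\,dW\le w .$$

The Cauchy–Schwarz inequality now yields

$$\frac12\iint|g(\mathbf x)-g(\mathbf y)|\,dW\le w\sqrt{\ln(1+1/w)/R}.$$

By Fubini's theorem, the left side is the integral in the statement.

For the second inequality, $w^2\ln(1+1/w)$ is increasing in $w$. Considering $w\ge\zeta$ and $w<\zeta$ separately, we get

$$w\sqrt{\ln(1+1/w)}\le(w+\zeta)\sqrt{\ln(1+1/\zeta)}\le(w+\zeta)\sqrt{8\lambda}.$$

By (3), $\sqrt{8\lambda/R}\le\alpha/(176\tau)$. □

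For $\mathbf x\in A_t$, let $H_t(\mathbf x)$ be the expected number of returned states that descend from a state $\mathbf x$ in $\mathscr Y_t$. Set $H_t=0$ outside $A_t$. Then

$$H_\tau=\mathbb I_B,\qquad H_t=2\bar\kappa_tH_{t+1}\ \text{ on }A_t,\qquad\int H_t\,d\mu=2^{\tau-t}p\le c\,2^{-t}.\tag{11}$$

A priori, $H_t$ could be as large as $2^{\tau-t}$. We show that it is at most $2c$ outside a negligible set.

**Proposition 4** Let $N_t=\{H_t>2c\}$. Then

$$\sum_{t=1}^\tau2^{t-1}\int_{N_t}H_t\,d\mu\le c\,\delta\,2^{-\tau}.$$

*Proof.* Put $c_t=c\,e^{(\tau-t)/(2\tau)}$ and $x_t=2^t\int(H_t-c_t)_+\,d\mu$. Then $c\le c_t\le c\sqrt e$ and $x_\tau=0$. We claim that for $t<\tau$,

$$x_t\le x_{t+1}+13\cdot2^t\,c_{t+1}\,\zeta/\alpha.\tag{12}$$

Let $F=\{H_t>c_t\}$ and $w=\mu(F)$. The claim is trivial if $w=0$. Otherwise, take $g$ and $E_u$ as in Proposition 3, and let $\widehat H=\min\{H_{t+1},c_{t+1}\}$. By (11), reversibility, and $g\le1$,

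$$2^{-t}x_t=2\int_{A_t}gH_{t+1}\,d\mu-c_tw\ \le\ 2^{-t}x_{t+1}+2\int_{A_t}g\widehat H\,d\mu-c_tw.\tag{13}$$

The function $\widehat H$ vanishes outside $A_{t+1}$ and is bounded by $c_{t+1}$. By (11), its integral is at most $c_{t+1}2^{-t-1}$. Therefore

$$\int_{E_u}\widehat H\,d\mu\le c_{t+1}\min\{2^{-t-1},\mu(E_u\cap A_{t+1})\}.$$

Integrate over $u\in(0,1)$ and use $\int_0^1\mu(E_u)\,du=w$. Propositions 2 and 3 give

$$2\int_{A_t}g\widehat H\,d\mu\le c_{t+1}\Big[e^{1/(4\tau)}w+\frac{w+\zeta}{4\tau}+\frac{12\zeta}\alpha\Big]\le c_tw+\frac{13\,c_{t+1}\zeta}\alpha ,$$

where we used $e^{1/(4\tau)}+1/(4\tau)\le e^{1/(2\tau)}$. Substituting in (13) proves (12).

Summing (12) gives $x_t\le22\cdot2^\tau c\,\zeta/\alpha$ for all $t$. On $N_t$ we have $H_t-c_t\ge(1-\sqrt e/2)H_t\ge H_t/6$. The sum in the statement is thus at most

$$3\sum_{t=1}^\tau x_t\le66\,\tau\,2^\tau c\,\zeta/\alpha .$$

Finally, since $\tau\le\lambda$, $e^{-\lambda}\le\delta$, and $\lambda\ge3$,

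$$66\,\tau\,4^\tau\zeta/\alpha\le8448\,\lambda^34^\lambda e^{-7\lambda}\,\delta\le\delta .\qquad\square$$

### 3.4 The Number of Returned States

**Theorem 1** Let $S$ be any 1-Lipschitz function on $\mathbb R^d$ with $0<p\le1/2$, and let $\tau\ge2$ and $\delta\in(0,1)$. With the choices (2) and (3), a run of Algorithm 1 has the following properties, where $m=2^{\tau-1}p$ and $c=\max\{1,2m\}$.

(i) $\mathbb E[M^2]\le c\,(2\tau m+\delta)$.

(ii) For all $z\ge0$, $\ \mathbb E[M\,\mathbb I(M>z)]\le3m\,e^{-z/(9c\tau)}+c\delta$.

(iii) The expected number of evaluations of $S$ is at most $c\,\tau RD$.

*Proof.* (i) Classify the ordered pairs of distinct members of $\mathscr Y_\tau$ by their last common ancestor. Consider an ancestor at level $t-1$ with children $\mathbf Y_1,\mathbf Y_2$. Given the children, their subtrees are independent, so the expected number of such pairs is

$$2H_t(\mathbf Y_1)H_t(\mathbf Y_2)\le H_t(\mathbf Y_1)^2+H_t(\mathbf Y_2)^2.$$

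By (4), Proposition 4, and $H_t\le2^\tau$,

$$\mathbb E[M^2]\le m+\sum_{t=2}^\tau2^{t-1}\int H_t^2\,d\mu\le m+2c(\tau-1)m+c\delta\le c\,(2\tau m+\delta).$$

(ii) Let $M'$ count the returned states whose ancestor at level $t$ lies outside $N_t$ for every $t$. By (4) and Proposition 4, $\mathbb P[M\ne M']\le\mathbb E[M-M']\le c\delta2^{-\tau}$. Since $M\le2^\tau$,

$$\mathbb E[M\,\mathbb I(M>z)]\le\mathbb E[M'\,\mathbb I(M'>z)]+c\delta.\tag{14}$$

Let $\nu=1/(4c\tau)$. For $\mathbf x\in A_t$, let $\psi_t(\mathbf x)$ be the expectation of $(1+\nu)^{M'}-1$ for a subtree started from $\mathbf x$ at level $t$. Set $\psi_t=0$ outside $A_t$, and note that $\psi_t=0$ on $N_t$. We show by backward induction that

$$\psi_t\le\nu\,\Big(1+\frac1{2\tau}\Big)^{\tau-t}H_t\le2\nu H_t.\tag{15}$$

This holds for $t=\tau$. If it holds for $t+1$, then $\psi_{t+1}\le4\nu c=1/\tau$ everywhere, because $\psi_{t+1}$ vanishes on $N_{t+1}$. For $\mathbf x\in A_t\setminus N_t$ with children $\mathbf Y_1,\mathbf Y_2$, it follows that

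$$\begin{aligned}
\psi_t(\mathbf x)&=\mathbb E[\psi_{t+1}(\mathbf Y_1)+\psi_{t+1}(\mathbf Y_2)+\psi_{t+1}(\mathbf Y_1)\psi_{t+1}(\mathbf Y_2)]\\
&\le\Big(1+\frac1{2\tau}\Big)\,\mathbb E[\psi_{t+1}(\mathbf Y_1)+\psi_{t+1}(\mathbf Y_2)].
\end{aligned}$$

Together with (11), this completes the induction.

Let $\theta=\ln(1+\nu)$. Since $\nu\le1/8$, we have $\theta\ge8\nu/9$. Integrating (15) at $t=1$ gives $\mathbb E[e^{\theta M'}-1]\le2\nu m$. Because $e^x-1\ge xe^{x/2}$ for $x\ge0$, we obtain

$$\mathbb E[M'e^{\theta M'/2}]\le2\nu m/\theta\le3m.$$

As $\theta/2\ge1/(9c\tau)$, the claim follows from (14).

(iii) By (1) and (2), $\mu(A_t)\le D\,\bar\Phi(b_t+\beta-b_\tau)$. If $\beta\ge b_\tau$, the last factor is at most $2^{-t}$. If $\beta<b_\tau$, then (G3) gives

$$\bar\Phi(b_t+\beta-b_\tau)/\bar\Phi(b_t)\le\bar\Phi(\beta)/\bar\Phi(b_\tau)=2m.$$

In both cases,

$$\mu(A_t)\le cD\,2^{-t}.\tag{16}$$

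Each state in $\mathscr Y_t$, for $t<\tau$, costs at most $2R$ evaluations. By (4), the expected total is at most $1+(\tau-1)cRD\le c\tau RD$. □

### 3.5 Estimating and Sampling When $p$ Is Unknown

Theorem 1 holds for every $\tau$, so we can search for a value at which $m$ is of order one. Fix $\varepsilon\in(0,1]$ and $\eta\in(0,1/2]$. Let $k$ be the smallest odd integer with $k\ge\log_2(8/\eta)$, so that $k\ge5$. All runs use $\delta=\eta/64$.

We write $\mathrm{Med}(\tau,n)$ for the median of $k$ independent averages of $M$, each over $n$ fresh runs with $\tau$ levels. The median device (Jerrum, Valiant, and Vazirani 1986) and the truncated rejection rule below (see Block and Polyanskiy 2023) are standard.

**Algorithm 2** Estimation and sampling

```
Require: ε, η
τ ← 2
while Med(τ, 320 τ) < 1 do τ ← τ + 1
to estimate p:
    return 2^(1−τ) · Med(τ, ⌈640 τ / ε²⌉)
to sample:
    z ← 72 τ ln(12/η)
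    repeat Algorithm 1, accepting each run with probability min{1, M/z}
    return a uniformly chosen state of the first accepted run
```

**Theorem 2** Let $S$ be any 1-Lipschitz function on $\mathbb R^d$ with $0<p\le1/2$, and let $\Lambda=\ln(1/(p\eta))$. There is an absolute constant $C$ for which the following hold.

(i) The estimate $\hat p$ of Algorithm 2 satisfies $\mathbb P[|\hat p-p|>\varepsilon p]\le\eta$. Its expected work is at most $CD\Lambda^{11}/\varepsilon^2$.

(ii) The law of the state returned by Algorithm 2 is within $\eta$ of $\mathbb Q$ in total variation. Its expected work is at most $CD\Lambda^{11}$.

*Proof.* Write $m_\tau=2^{\tau-1}p$. Since $\delta\le1/128$, Theorem 1(i) gives

$$\mathbb E[M^2]\le40\tau m_\tau^2\ \text{ if }m_\tau\ge1/16,\qquad\mathbb E[M^2]\le5\tau m_\tau^2\ \text{ if }m_\tau\ge2.\tag{17}$$

We also use the following fact. Among $k$ independent events of probability at most $x$, at least half occur with probability at most $(4x)^{k/2}$.

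*The search.* Let $\hat\tau$ be the selected value, and let $\tau_*$ be the first $\tau$ with $m_\tau\ge2$. Then $m_{\tau_*}<4$ and $\tau_*=\mathcal O(\Lambda)$. By Markov's inequality, an average of $M$ reaches 1 with probability at most $m_\tau$. For $\tau\ge\tau_*$, Chebyshev's inequality and (17) show that an average over $320\tau$ runs is below 1 with probability at most $1/16$. Hence

$$\mathbb P[\hat\tau=\tau]\le(4m_\tau)^{k/2},\qquad\mathbb P[\hat\tau\ge\tau_*+j]\le2^{-kj}\quad(j\ge0).\tag{18}$$

Summing a geometric series, we find that $1/16\le m_{\hat\tau}<4$ except with probability at most $3\cdot2^{-k}\le3\eta/8$.

*Accuracy.* Condition on a value $\hat\tau=\tau$ with $1/16\le m_\tau<4$. Then $c\le8$ and $c/m\le16$. By (17), each average used for $\hat p$ has relative error above $\varepsilon$ with probability at most $1/16$. The median therefore has such an error with probability at most $2^{-k}\le\eta/8$. This proves the accuracy claim in (i).

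One trial of the sampler returns a state in a set $A$ with probability

$$\pi(A)=\mathbb E\Big[\frac{|\mathscr Y_\tau\cap A|}{\max\{M,z\}}\Big]\le\frac mz\,\mathbb Q[A],$$

by (4). By Theorem 1(ii),

$$\frac zm\,\pi(B)\ge1-\frac{\mathbb E[M\,\mathbb I(M>z)]}m\ge1-3e^{-z/(72\tau)}-16\delta=1-\frac\eta2 .$$

The measure $(z/m)\pi$ lies below both $\mathbb Q$ and the output law $\pi/\pi(B)$, and has mass at least $1-\eta/2$. These two laws are thus within $\eta/2$ in total variation. Adding $3\eta/8$ proves the accuracy claim in (ii).

*Work.* By Theorem 1(iii) and (3), a run with $\tau\le\tau_*+j$ levels has expected work $\mathcal O(2^jD(\Lambda+j)^8)$. A stage of the search makes $320\tau k$ runs, and the final estimate makes $\mathcal O(\hat\tau k/\varepsilon^2)$ runs. Since $5\le k=\mathcal O(\Lambda)$, the second bound in (18) gives expected work $\mathcal O(D\Lambda^{11})$ for the search and $\mathcal O(D\Lambda^{10}/\varepsilon^2)$ for the estimate.

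A trial of the sampler is accepted with probability at least $\mathbb P[M\ge1]/z\ge m^2/(z\,\mathbb E[M^2])$. Given $\hat\tau=\tau$, the expected number of trials is therefore at most $40\tau z$ if $m_\tau\ge1/16$. If $m_\tau<1/16$, then $\mathbb E[M^2]\le\tau$ and it is at most $\tau z/m_\tau^2$. By (18),

$$\sum_{\tau:\,m_\tau<1/16}\frac{\mathbb P[\hat\tau=\tau]}{m_\tau^2}\le\sum_{\tau:\,m_\tau<1/16}32\sqrt{m_\tau}=\mathcal O(1).$$

Wald's identity and (18) now bound the expected work of the trials by $\mathcal O(D\Lambda^{11})$. □

## 4 THE COST AND ITS OPTIMALITY

### 4.1 Bounding the Isoperimetric Ratio

For $K\ge1$, let $\mathcal C_K$ be the class of 1-Lipschitz functions $S$ for which there is a unit vector $\mathbf e$ with

$$S(\mathbf y+r\mathbf e)\ge S(\mathbf y)+r/K\qquad\text{for all }\mathbf y\in\mathbb R^d,\ r\ge0 .$$

In a reliability model, $\mathbf e$ could be a direction of increasing load, and $K$ acts as a condition number. Algorithm 2 uses neither $\mathbf e$ nor $K$. Put

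$$\chi=\frac{K-1}{K+1}.$$

**Proposition 5** Let $S$ be 1-Lipschitz with $0<p\le1/2$, and let $\omega$ be the smallest median of $S(\mathbf Y)$.

(i) We always have $D\le2\bar\Phi(\gamma^*-\omega)/p$.

(ii) If $S(\mathbf y)=\sup_{\mathbf a\in\mathcal T}\langle\mathbf a,\mathbf y\rangle$ with $\sup_{\mathbf a\in\mathcal T}\|\mathbf a\|=1$, then $D\le2e^{\omega(1+\omega+\beta)}$.

(iii) If $S=\max\{S_1,\dots,S_J\}$ with each $S_j\in\mathcal C_K$, possibly with different directions, then $D\le3J(1+\beta)\,p^{-\chi}$. If $K=1$, then $D\le J$.

*Proof.* (i) Let $x_*=\gamma^*-\omega\ge0$. By (G1), $\mu(S>\omega+x)\le\bar\Phi(x)$ for $x\ge0$. In particular, $\Delta=\beta-x_*\ge0$. For $r\le x_*$, the ratio in (1) is at most $\bar\Phi(x)/\bar\Phi(x+\Delta)$ with $x=x_*-r$. For $r>x_*$, it is at most $1/\bar\Phi(\Delta)=2\bar\Phi(0)/\bar\Phi(\Delta)$. By (G3), both are at most $2\bar\Phi(x_*)/p$.

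(ii) Here $\omega\ge0$ and $p\ge\bar\Phi(\gamma^*)$. By (i) and (G3), $D\le2e^{\omega(1+\gamma^*)}$. Also $\gamma^*\le\omega+\beta$, since $\Delta\ge0$.

(iii) If $\mathbf e_j$ is the direction of $S_j$, then $\{S_j>\gamma^*-r\}\subseteq B-Kr\mathbf e_j$. By (G2),

$$D\le J\sup_{r\ge0}\frac{\bar\Phi(\beta-Kr)}{\bar\Phi(\beta-r)}.$$

For $K=1$ the supremum is 1. In general, for $r\le\beta/K$, (G3) bounds the ratio by

$$\sqrt{2\pi}\,(1+\beta)\exp\Big(\frac{(\beta-r)^2-(\beta-Kr)^2}2\Big).$$

For larger $r$, the ratio is at most $1/\bar\Phi(\beta-\beta/K)$, which is bounded by the same expression at $r=\beta/K$. The exponent is largest at $r=\beta/(K+1)$, where it equals $\chi\beta^2/2$. Finally, $e^{\beta^2/2}\le1/p$. □

Part (i) says that, up to logarithmic factors, GS always improves on the naive cost $1/p$ by the full factor in the Gaussian concentration inequality.

Part (ii) gives cost $p^{-o(1)}$, uniformly in $d$, for suprema of centered Gaussian processes with maximal variance 1 and bounded median. Adler, Blanchet, and Liu (2012) obtain polylogarithmic cost for sufficiently regular fields, by importance sampling that uses their covariance structure. Here only the value of the supremum is queried.

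### 4.2 A Lower Bound for All Algorithms

We now allow any randomized algorithm that queries $S$ at adaptively chosen points. A query returns the value of $S$ and all derivatives that exist at that point. We consider two tasks. The first is to estimate $p$ within a factor 2 with probability at least $3/4$. The second is to return a point whose law is within $1/4$ of $\mathbb Q$ in total variation.

**Theorem 3** For each $K>1$ there are constants $c_K,p_K>0$ with the following property. Let $p_0\le p_K$, and let $d$ be sufficiently large in terms of $K$ and $p_0$. Fix either task, and suppose that an algorithm performs it for every $S\in\mathcal C_K$ with $p_0\le p\le60p_0$. Then for some such $S$, it makes at least $c_K\,p_0^{-\chi}$ queries in expectation.

*Proof.* Write $p_0=\bar\Phi(b)$. Adding a constant to all the functions below, we may take $\gamma^*=b/K$. Put

$$s=\sqrt{1-K^{-2}},\qquad h=\sqrt\chi\,b-\frac4{sb},\qquad b'=\frac bK+sh .$$

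We have $s\sqrt\chi=1-1/K$ and $\sqrt\chi\le s$. In particular, $b'=b-4/b$. Take $p_K$ small enough that $h\ge\sqrt\chi\,b/2\ge1$ and $54p_0\le\bar\Phi(b')\le55p_0$. This is possible because $\bar\Phi(b')/\bar\Phi(b)\to e^4$ as $b\to\infty$.

Write $\mathbf y=(y_0,\mathbf x)$ with $\mathbf x\in\mathbb R^n$ and $n=d-1$. Let $\Pi$ be the projection onto the centered ball of radius $r_n=\sqrt n+n^{1/4}$. For a unit vector $\mathbf u\in\mathbb R^n$, define

$$S_0(\mathbf y)=\frac{y_0}K,\qquad S_{\mathbf u}(\mathbf y)=\frac{y_0}K+s\,(\langle\mathbf u,\Pi\mathbf x\rangle-h)_+,\qquad C_{\mathbf u}=\{\langle\mathbf u,\Pi\mathbf x\rangle\ge h\}.$$

Both functions belong to $\mathcal C_K$, and they agree outside the closed set $C_{\mathbf u}$. The rare event of $S_0$ has probability $p_0$.

*The rare event $B_{\mathbf u}$ of $S_{\mathbf u}$.* As $n\to\infty$, the Gaussian measure of $\{\Pi\mathbf x\ne\mathbf x\}$ tends to zero. In the limit we may thus replace $\langle\mathbf u,\Pi\mathbf x\rangle$ by a standard normal $Z$ independent of $Y_0$. The variables

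$$V=Y_0/K+sZ,\qquad V'=Z/K-sY_0$$

are independent and standard normal, and the event becomes $\{Y_0>b\}\cup\{V>b'\}$. If $V>b'$ and $V'\ge0$, then

$$Z=sV+V'/K>sb'\ge h,$$

because $sb'-h=sb/K-h/K^2\ge0$. For large $n$ we therefore have $\mu(B_{\mathbf u}\cap C_{\mathbf u})\ge26p_0$ and $\mu(B_{\mathbf u})\le60p_0$. Also $\mu(B_{\mathbf u}\setminus C_{\mathbf u})\le p_0$.

*The algorithm must find $C_{\mathbf u}$.* Run it on $S_0$ and on $S_{\mathbf u}$ with the same random numbers. The two runs agree until a query falls in $C_{\mathbf u}$. For estimation, the acceptable answers for the two functions are disjoint, so the runs differ with probability at least $1/2$. For sampling, the output for $S_{\mathbf u}$ lies in $C_{\mathbf u}$ with probability at least $26/27-1/4>1/2$. In both cases, with probability at least $1/2$, a query or the output point of the run on $S_0$ lies in $C_{\mathbf u}$.

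*Finding $C_{\mathbf u}$ is expensive.* Choose $\mathbf u$ uniformly on the sphere, independently of the run on $S_0$. Any fixed point lies in $C_{\mathbf u}$ with probability at most $\mathbb P[r_nu_1\ge h]$. This tends to $\bar\Phi(h)$, so it is at most $2\bar\Phi(h)$ for large $n$. If $N$ is the number of queries on $S_0$, then

$$(\mathbb E[N]+1)\cdot2\bar\Phi(h)\ge1/2 .$$

Since $h^2\ge\chi b^2-8$, (G3) gives

$$\bar\Phi(h)\le\frac{e^4e^{-\chi b^2/2}}{\sqrt{2\pi}\,h}\le\frac{e^4(1+b)}h\,p_0^\chi .$$

The ratio $(1+b)/h$ is bounded in terms of $K$. Decreasing $p_K$ if necessary, we obtain $\mathbb E[N]\ge c_Kp_0^{-\chi}$. □

Theorem 2, Proposition 5(iii), and Theorem 3 show that the optimal dimension-free cost on $\mathcal C_K$ is $p^{-(K-1)/(K+1)}$, up to a power of $\log(1/p)$, for both tasks. They also show that no algorithm can satisfy Theorem 2 with $D$ replaced by $D^a$ for a fixed $a<1$.

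### 4.3 Discussion of the Bounds

Consider ideal splitting, in which $p=2^{-\tau}$, each level is reached with conditional probability $1/2$, and all children are exact independent samples. Then $\mathbb E[M^2]=(\tau+1)/4$. For the same $p$, Theorem 1 gives $\mathbb E[M^2]\le\tau+\delta$. So every 1-Lipschitz $S$ is within a factor 4 of the ideal.

The second moment also controls the empirical distribution $\widehat{\mathbb Q}_n$ of the states pooled from $n$ runs. Suppose $m\ge1/16$ and $\delta\le1/128$. Apply Chebyshev's inequality and (17) to the averages of $M$ and of $|\mathscr Y_\tau\cap A|-\mathbb Q[A]M$. For each set $A$ and each $\varepsilon\le1$, the pool is then nonempty and $|\widehat{\mathbb Q}_n[A]-\mathbb Q[A]|\le\varepsilon$, except with probability at most $320\tau/(n\varepsilon^2)$. The bound of L'Ecuyer, Botev, and Kroese (2018) for arbitrary kernels needs $n$ of order $(p\varepsilon)^{-2}$.

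The results have three limitations.

- The parameters (3) were chosen to keep the proofs short, and are far too conservative for practical use.
- The guarantee needs a valid Lipschitz bound, and a loose bound increases $D$. The proof of Theorem 3 shows that this price cannot be avoided in high dimension, since the expensive instance there is linear.
- The optimality is in the worst case over a class. An event with large $D$ may be easy for a method that is given further information, such as a spectral gap.

## 5 THE BIVARIATE EXAMPLE REVISITED

L'Ecuyer, Botev, and Kroese (2018) illustrate GS by conditioning a uniform point of the unit square on its larger coordinate being close to 1. Transforming each coordinate to a standard normal gives $S(\mathbf y)=\max\{y_1,y_2\}$. Proposition 5(iii) with $K=1$ gives $D\le2$.

Let $p<1/2$ and $\tau=\lceil\log_2(1/p)\rceil$, so that $1/2\le m<1$. Theorem 1 gives

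$$\mathbb E[M^2]/m^2\le4\tau+4\delta,$$

with at most $4\tau R$ evaluations per run in expectation.

The chains nevertheless mix very slowly. A step at level $t$ changes the sign of $y_1-y_2$ only if one coordinate of the state and the other coordinate of the proposal both exceed $\gamma_t$. These two coordinates are independent under $W$. In stationarity, the sign therefore changes with probability at most

$$2\bar\Phi(\gamma_t)^2/\mu(A_t)\le2\mu(A_t)$$

per step. Using the sign as a test function, the spectral gap of $\kappa_t$ is at most $4R\mu(A_t)$. By (16), the gap of $\kappa_{\tau-1}$ is at most $32Rp$. A bound proportional to the inverse gap would thus be no better than naive rejection, up to logarithmic factors.

GS succeeds here because both arms of the event are populated at the first level, and neither loses mass more slowly than a half-space. Propositions 2 and 4 make the same reasoning work for arbitrary Lipschitz functions, whose modes may overlap, divide, or disappear from one level to the next.

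## 6 CONCLUSION

For a Gaussian input and an importance function with a known Lipschitz bound, GS with isoperimetric levels and Crank–Nicolson kernels is accurate in every dimension, whether or not its chains mix. Its expected work is at most the isoperimetric ratio $D$ times a polylogarithmic factor. On the class $\mathcal C_K$ this yields the exponent $(K-1)/(K+1)$, which no algorithm can improve in high dimension.

Two questions remain. The first is how far the number of steps per level can be reduced. The second is whether a comparable guarantee holds when the levels are empirical quantiles of the population, as in subset simulation.
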